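# Learning Recursive Functions From Approximation Schemes: An Exact Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives the values of a recursive $\{0,1\}$-valued function $f$ together with a program that approximates $f$. For several particular notions of approximation, Case, Kaufmann, Kinber, and Kummer found the maximal probability with which all such functions can be learned. We find this probability for every *approximation scheme*. A scheme is any restriction on finite tables of candidate values that is preserved by deleting rows, deleting or permuting columns, and inserting constant columns.

The probability is positive exactly when the scheme is stable in the sense of model theory. It then equals $1/(r+1)$, where $r$ is the largest size of a finite pattern admitted by the scheme. One kind of pattern governs EX-learning from recursive approximations, and a second governs BC-learning from them. A third governs both criteria for r.e. approximations. For schemes defined by operators on $n$ inputs, all these probabilities are computable from the scheme. We also characterize the relative power of decidable schemes for BC-learning.

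## 1 Introduction

From examples alone, no machine learns all recursive functions, even with a small positive probability of success [13, 17]. Additional information can change this. A bound on the size of a program is enough (Freivalds, Wiehagen [6]). Other work supplies a tree on which the function is an isolated branch (Merkle, Stephan [11]).

Case, Kaufmann, Kinber, and Kummer [3] proposed to supply a program that approximates the function. They treated frequency computations [14] and trees of bounded variation, width, and rank. For each they found the best probability of learning all recursive functions, by arguments tailored to that notion. Sometimes BC-learning did better than EX-learning, and sometimes it did not. Their results raise a general question: which approximations make everything learnable, and what determines the probability?

We answer this for all notions of the following form. On each finite set of arguments, an approximation leaves a table of candidate values, and the notion prescribes which tables may occur. We require only that the permitted tables be closed under deleting rows, deleting or permuting columns, and inserting constant columns. No effectiveness is assumed. These *schemes* are introduced in Section 3. They include frequency computation, bounded variation, bounded width, verboseness [1, 2], and the operators of Kummer's cardinality theorem [9]. A scheme is *stable* if it forbids some half-graph. Unstable schemes give probability zero.

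In Section 4 we treat approximations given by recursive trees. The maximal probability for EX-learning is $1/(r+1)$, where $r$ is the greatest height of a *cascade* admitted by the scheme. For BC-learning from a stable scheme, $r$ is instead the greatest dimension of an admitted *grid*. In Section 5 we treat r.e. trees. Here EX and BC always have the same maximal probability, which is determined by a third pattern, the *nest*.

In Section 6 we assemble the classification. The probabilities are computable for schemes of finite arity, and every stable scheme can be relaxed to one of finite arity without loss. In Section 7 we determine when one scheme is at least as useful as another for BC-learning. In [3] this comparison was made for EX-learning from frequency computations.

Several ingredients come from earlier work. Describing partial information by families of pools follows Nickelsen [12]. The fact that stability forces recursiveness is not new. It underlies Kummer's proof [9] (see also [7, 18]), and Delle Rose, Kozachinskiy, and Steifer [5] prove it in terms of effective Littlestone dimension. Combining Kummer's Ramsey argument with [3, Theorem 5.10] would also give *some* positive probability for each stable scheme. Our contribution is the exact value, which requires new learning algorithms.

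Our lower bounds develop the team diagonalizations of [3, 8, 17]. Stability is due to Shelah [15], and grids are a finite version of his ict-patterns [16], which define dp-rank. For connections between stability and other learning models see [4, 10].

## 2 Notation and Definitions

We mostly use the notation of [3]. Thus $\omega=\{0,1,\dots\}$, and $\varphi$ is an acceptable numbering with $s$-step approximations $\varphi_{i,s}$. $REC_{0,1}$ is the class of recursive $\{0,1\}$-valued functions. We write $[k]=\{1,\dots,k\}$ and $[i,u]=\{j:i\le j\le u\}$. The string $f(0)\cdots f(x-1)$ is $f\restriction x$, the prefix relation is $\preceq$, and juxtaposition denotes concatenation. Arguments of functions and strings are called *positions*.

A *tree* is a prefix-closed set $T\subseteq\{0,1\}^*$. Its *levels* are the sets $T\cap\{0,1\}^n$, and $[T]$ is its set of infinite branches. A $\Delta_0$-index of $T$ is a program deciding $T$, and a $\Sigma_1$-index is a program enumerating $T$.

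A *machine* is a total recursive function $M(e,\sigma)$. It *EX-infers $f$ from $e$* if $M(e,f\restriction n)$ converges to a program for $f$. It *BC-infers $f$ from $e$* if $M(e,f\restriction n)$ is a program for $f$ for almost all $n$. A *team* succeeds on $(e,f)$ if one of its members does.

**Proposition 2.1** (Pitt [13]) *Fix a set of pairs $(e,f)$ and one of the criteria EX, BC. If a probabilistic machine succeeds on every pair with probability at least $p>0$, then some team of $\lfloor 1/p\rfloor$ machines succeeds on every pair. Conversely, a team of $k$ machines yields success probability $1/k$.*

This is Pitt's theorem applied to the sequences $e,f(0),f(1),\dots$. So the maximal probability is the reciprocal of the least team size, and it is $0$ if no finite team succeeds.

A $\Pi^0_1$ class is the set of branches of a recursive tree. We use three standard consequences of compactness, all uniform in indices.

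(C1) Finite products, intersections, and projections of $\Pi^0_1$ classes are $\Pi^0_1$.

(C2) The strings with no extension in a $\Pi^0_1$ class $H$ form an r.e. set. Hence from $H$ and $\sigma$ we obtain a program which computes $f$ whenever $f$ is the only member of $H$ extending $\sigma$.

(C3) If $H_0,H_1,\dots$ are uniformly $\Pi^0_1$ and one of them contains $f$, then a machine reading $f$ can converge to the least $i$ with $f\in H_i$.

To diagonalize against $k$ machines we use $k$ *posts*, ordered by priority and each held by a different machine. When a post acts, we *rotate*. This means that the post passes to the cyclically next machine among those not holding a post of higher priority. The remaining machines are then assigned to the lower posts in some fixed way. The rule has the following effect.

(R) Each machine either stays from some stage on at a post such that neither this post nor any higher one acts again, or it holds the highest infinitely acting post at infinitely many of that post's actions.

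## 3 Approximation Schemes

In this section we define schemes and dispose of the unstable ones.

**Definition 3.1** A *pool* is a nonempty set $V\subseteq\{0,1\}^n$ with $n\ge0$. We view it as a matrix, ignoring the order and repetition of rows. A *minor* of $V$ is a pool obtained by deleting rows, deleting columns, permuting columns, and inserting constant columns. A *scheme* is a nonempty class $\mathcal K$ of pools closed under minors. A set $P\subseteq\{0,1\}^\omega$ *fits* $\mathcal K$ if $\{g\restriction n:g\in P\}\in\mathcal K$ for all $n$.

**Definition 3.2** A *recursive $\mathcal K$-approximation* of $f$ is a $\Delta_0$-index of a tree $T$ such that $f\in[T]$ and $[T]$ fits $\mathcal K$. An *r.e. $\mathcal K$-approximation* of $f$ is a $\Sigma_1$-index of a tree $T$ such that $f\in[T]$ and all levels of $T$ are in $\mathcal K$.

Let $t_{EX}(\mathcal K)$ be the least size of a team that EX-infers every $f\in REC_{0,1}$ from each of its recursive $\mathcal K$-approximations. It is $\infty$ if there is no such team. Define $t_{BC}(\mathcal K)$ likewise, and define $t^{re}_{EX}(\mathcal K)$ and $t^{re}_{BC}(\mathcal K)$ using r.e. approximations.

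For r.e. trees one must restrict the levels, since even a unique branch does not yield a finite team [3, Section 5.1]. For recursive trees, restricting the levels would give the same team sizes, because the trees in our lower bounds have all their levels in $\mathcal K$.

A scheme has *arity $n$* if it contains every pool whose restrictions to at most $n$ columns all belong to it. Examples arise from the following conditions on those restrictions.

- *$(m,n)$-computation:* the rows lie in a Hamming ball of radius $n-m$.
- *$(m,n)$-verboseness:* there are at most $m$ rows.
- *$n$-cardinality:* one of $0,\dots,n$ is not the number of ones of any row.

For a scheme of arity $n$, an approximation amounts to an operator that maps each $x_1<\dots<x_n$ to a pool in $\mathcal K$ containing $(f(x_1),\dots,f(x_n))$. The pool is listed in the recursive case and enumerated in the r.e. case.

Indeed, given an operator, take the prefixes of those strings of length at least $n$ that are consistent with it. Conversely, given an r.e. tree, restrict level $x_n+1$ to $x_1,\dots,x_n$. Given a recursive tree, restrict higher and higher levels until the result is in $\mathcal K$, which happens by compactness.

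**Definition 3.3** The *half-graph* $H_D$ is the pool $\{1^j0^{D-j}:0\le j\le D\}$. A scheme is *stable* if it omits some $H_D$.

The next argument is a variant of [3, Theorem 4.4].

**Proposition 3.4** *If $\mathcal K$ is unstable, then all four team sizes are infinite, and some nonrecursive function has $\mathcal K$-approximations of both kinds.*

**Proof:** List the sequences $\sigma10^\omega$ effectively and without repetition as $\alpha_0,\alpha_1,\dots$. Let $T$ consist of the $\tau$ such that $\tau(x)\ge\tau(y)$ whenever $x,y<|\tau|$ and $\alpha_x<_{lex}\alpha_y$. This tree is recursive, and its levels are half-graphs with permuted columns.

For $A\in\{0,1\}^\omega$ let $f_A(x)=1$ iff $\alpha_x\le_{lex}A$. Then $f_A\in[T]$. Moreover $A(n)=f_A(x)$ for the $x$ with $\alpha_x=(A\restriction n)10^\omega$. So $A$ and $f_A$ are uniformly computable from each other, and $T$ has nonrecursive branches. A team that BC-infers the recursive branches of $T$ from a fixed index would yield a team that BC-infers $REC_{0,1}$. This is impossible [17]. ∎

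The BC-learner will use stability in the following form.

**Lemma 3.5** *Let $P$ fit $\mathcal K$, let $H_D\notin\mathcal K$, and let $p^1,p^2,\dots\in P$ converge pointwise to $p\in P$. Then there is an infinite subsequence such that at each position fewer than $2D$ of its terms differ from $p$.*

**Proof:** Call a set of indices *linked* if there is a position at which all the corresponding terms differ from $p$. By Ramsey's theorem there is an infinite set $I$ in which either no subset of size $2D$ is linked, or all are. In the first case we are done.

In the second case choose $j_1,x_1,\dots,j_{2D},x_{2D}$ successively. By convergence we can take $j_t\in I$ such that $p^{j_t}$ agrees with $p$ at $x_1,\dots,x_{t-1}$. Then take $x_t$ at which $p^{j_1},\dots,p^{j_t}$ all differ from $p$. Thus $p^{j_s}(x_t)\ne p(x_t)$ iff $s\le t$.

The function $p$ is constant on some $D$ of the positions $x_t$. On these positions, $p$ and the corresponding $p^{j_t}$ form $H_D$ up to the order of columns. This is a contradiction. ∎

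## 4 Probabilistic Learning from Recursive Approximations

In this section we determine $t_{EX}$ and $t_{BC}$. In both algorithms the $h$-th machine searches for a configuration of size $h$ around $f$. If $f$ cannot be computed from that configuration, then a larger configuration exists.

### 4.1 EX-Learning and Cascades

An *$i$-column* is a function $c:\{0,1\}^i\to\{0,1\}$, and $i$ is its *order*. Its *residues* are the $j$-columns $u\mapsto c(uv)$, where $0\le j<i$ and $v\in\{0,1\}^{i-j}$.

**Definition 4.1** A *cascade of height $k$* is a sequence $C=(c_1,\dots,c_k)$ in which $c_i$ is an $i$-column with
$$c_i(0^{i-1}0)\ne c_i(0^{i-1}1).$$
The pool $C[N]$ has a row for each $u\in\{0,1\}^k$. Its columns are one copy of each $c_i$ and $N$ copies of each function that is a residue of some $c_i$. A $j$-column $c$ has the entry $c(u\restriction j)$ in row $u$.

The scheme $\mathcal K$ *admits* $C$ if $C[N]\in\mathcal K$ for all $N$. Let $\mathrm{cas}(\mathcal K)$ be the supremum of the heights of admitted cascades. Here and below, the empty pattern of size $0$ is always admitted.

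**Theorem 4.2** *For every scheme, $t_{EX}(\mathcal K)=\mathrm{cas}(\mathcal K)+1$.*

**Proof:** Let $k\ge1$. We show that $k$ machines suffice iff no cascade of height $k$ is admitted.

a.) Suppose that none is admitted. There are finitely many cascades of height $k$, so we can fix $N\ge1$ with $C[N]\notin\mathcal K$ for all of them. Let $P=[T]$ be the given class, with $f\in P$.

Consider families $p=(p_u)_{u\in\{0,1\}^h}$ of members of $P$. The *head* of $p$ is $p_{0^h}$, and its *column at $y$* is $u\mapsto p_u(y)$. For $h\ge1$ its *halves* are $(p_{u0})_u$ and $(p_{u1})_u$.

A *plan of length $h$* is a sequence $(x_j,m_j,w^j,F_j)_{j\in[h]}$ with the following properties, where $m_0=0$.

- $m_{j-1}\le x_j<m_j$.
- $w^j=(w^j_u)_{u\in\{0,1\}^j}$ is a family of strings of length $m_j$, and $w^j_{0^{j-1}0}(x_j)\ne w^j_{0^{j-1}1}(x_j)$.
- $F_j$ is a set of $j$-columns, each of which is the column of $w^j$ at $N$ or more positions strictly between $x_j$ and $m_j$.

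A plan determines classes $Q_0,\dots,Q_h$. Let $Q_0=P$. Let $Q_j$ consist of the families $p$ such that both halves are in $Q_{j-1}$, each $p_u$ extends $w^j_u$, and the column of $p$ at each $y\ge m_j$ is in $F_j$. By (C1), the heads of the members of $Q_h$ form a $\Pi^0_1$ class, uniformly in the plan and the index of $T$. The plan is *good* if $f$ is one of these heads.

*Claim 1: No plan of length $k$ is good.*

*Proof:* Suppose $p\in Q_k$. For each $j\in[k]$ and $v\in\{0,1\}^{k-j}$, the family $(p_{uv})_u$ is in $Q_j$. Hence each $p_u$ extends $w^j_{u\restriction j}$.

Let $c_i$ be the column of $w^i$ at $x_i$. Then $C=(c_1,\dots,c_k)$ is a cascade. A residue of $c_i$ of order $j\ge1$ is the column at $x_i\ge m_j$ of a member of $Q_j$, so it lies in $F_j$. It therefore occurs $N$ times in $p$ between $x_j$ and $m_j$. These intervals are pairwise disjoint and contain no $x_i$. Residues of order $0$ are constant and can be inserted. Since $P$ fits $\mathcal K$, we get $C[N]\in\mathcal K$, a contradiction. □

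*Claim 2: If a good plan of length $h$ has a head other than $f$, then there is a good plan of length $h+1$.*

*Proof:* Take $p,q\in Q_h$ with heads $f$ and $g\ne f$. Choose $x_{h+1}$ at which $f$ and $g$ differ. Then $x_{h+1}\ge m_h$, since all heads agree below $m_h$. Put $r_{u0}=p_u$ and $r_{u1}=q_u$.

Let $F_{h+1}$ be the set of columns occurring infinitely often in $r$. Choose $m_{h+1}$ so large that each of them occurs $N$ times between $x_{h+1}$ and $m_{h+1}$, and no other column occurs from $m_{h+1}$ on. Let $w^{h+1}_u=r_u\restriction m_{h+1}$. Then $r\in Q_{h+1}$, and its head is $f$. □

For $0\le h<k$, machine $h$ searches by (C3) for the least good plan of length $h$. It outputs the program from (C2) for the unique head of its current plan.

The empty plan is good, so there is a greatest $h<k$ with a good plan. By the two claims, every good plan of this length has $f$ as its only head. Thus machine $h$ EX-infers $f$.

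b.) Suppose that $\mathcal K$ admits $C=(c_1,\dots,c_k)$, and let $k$ machines be given. We construct a recursive tree, whose $\Delta_0$-index $e$ is available by the recursion theorem. Post $1$ has the highest priority.

We maintain strings $g_u$ $(u\in\{0,1\}^k)$ of a common length and positions $x_1<\dots<x_k$. We write $g$ for $g_{0^k}$.

*Construction:*

*Stage 0:* Let $g_u=c_1(u\restriction1)\cdots c_k(u)$ and $x_i=i-1$.

*Stage $s+1$:* Post $i$, held by $M$, requires attention if one of the following holds for $\sigma=g\restriction x_i$:

(1) $\varphi_{M(e,\sigma),s}(x_i)$ is defined;

(2) $M(e,\tau)\ne M(e,\sigma)$ for some $\tau$ with $\sigma\preceq\tau\preceq g$.

If no post requires attention, append $0$ to every $g_u$. Otherwise the least such $i$ acts as follows.

- If (1) holds, choose a bit $b$ with $c_i(0^{i-1}b)\ne\varphi_{M(e,\sigma)}(x_i)$. If not, let $b=0$.
- Simultaneously replace each $g_u$ by $g_{(u\restriction(i-1))b0^{k-i}}$.
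- Append $c_i(u\restriction i)\cdots c_k(u)$ to each $g_u$, and let $x_i,\dots,x_k$ be the new positions. Rotate.

*End of construction.*

The following invariant holds. The column at $x_j$ is $c_j$. The column at any other position $y$ is a residue whose order is at most the number of $j$ with $x_j<y$. Indeed, an action of post $i$ preserves the columns below the old $x_i$. It turns all other old columns into residues of order at most $i-1$. So the pool $\{g_u\}$ is always a minor of some $C[N]$.

Let $T$ consist of the $\sigma$ that are prefixes of some $g_u$ at the end of stage $|\sigma|$. The rows at stage $s$ have length at least $s$, and each new row extends an old one. Hence $T$ is a recursive tree with all levels in $\mathcal K$.

If there are only finitely many actions, then $f=\lim g$ ends in $0^\omega$. Otherwise let $i$ be the least post that acts infinitely often. Once the higher posts have stopped, no bit of $g$ below the current $x_i$ ever changes, and $x_i$ tends to infinity. In both cases $f=\lim g$ is a recursive branch of $T$.

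Now apply (R). A machine of the first kind, staying at post $j$, eventually never requires attention. So it converges on $f$ to a program that is undefined at the final $x_j$. For a machine of the second kind, each late action of post $i$ while it holds that post makes a wrong guess or a mind change permanent. These occur on longer and longer prefixes of $f$. So no machine EX-infers $f$ from $e$. ∎

### 4.2 BC-Learning and Grids

A grid consists of $k$ groups of positions, with an independent choice of at most one exceptional position in each group.

**Definition 4.3** For $a\in\{0,1\}^k$, the *grid* $G_a[N]$ has rows $u\in\{0,\dots,N\}^k$ and columns $(i,j)\in[k]\times[N]$. The entry is $1-a_i$ if $u_i=j$, and $a_i$ otherwise.

The scheme $\mathcal K$ *admits a grid of dimension $k$* if, for some $a\in\{0,1\}^k$, it contains all $G_a[N]$. Let $\mathrm{grid}(\mathcal K)$ be the supremum of these dimensions.

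**Theorem 4.4** *For every stable scheme, $t_{BC}(\mathcal K)=\mathrm{grid}(\mathcal K)+1$.*

**Proof:** a.) Suppose that no grid of dimension $k\ge1$ is admitted. Fix $D$ and $n$ such that $H_D\notin\mathcal K$ and $G_a[n]\notin\mathcal K$ for all $a\in\{0,1\}^k$. Fix
$$N>2Dk^2(n+1)^{k+1}.$$
Let $P=[T]$ be the given class, with $f\in P$. Write $u[i:=j]$ for $u$ with its $i$-th entry replaced by $j$.

A *marking of dimension $h$* consists of bits $a_i$ and positions $x_{i,j}$, for $i\in[h]$ and $j\in[N]$. It determines the $\Pi^0_1$ class $Q$ of all families $(p_u)_{u\in\{0,\dots,N\}^h}$ of members of $P$ satisfying the following.

(i) If $u_1=\dots=u_{i-1}=0$, then $p_u(x_{i,j})\ne a_i$ iff $u_i=j$.

(ii) If $u_i=0$ and $y\in\omega$, then fewer than $2D$ values $j\in[N]$ satisfy $p_{u[i:=j]}(y)\ne p_u(y)$.

Again $p_{0^h}$ is the head of $p$, and the marking is *good* if $f$ is the head of a member of $Q$.

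*Claim 1: No marking of dimension $k$ is good.*

*Proof:* Let $p\in Q$. Choose $n$-element sets $J_1,\dots,J_k\subseteq[N]$ independently and uniformly at random. Call $j'\in[N]$ *bad for $l$* if
$$p_{u[l:=j']}(x_{i,j})\ne p_u(x_{i,j})$$
for some $i>l$, some $j\in J_i$, and some $u$ with $u_l=0$ and $u_t\in J_t\cup\{0\}$ for all $t\ne l$.

The set of values bad for $l$ does not depend on $J_l$. By (ii) it has at most $2Dkn(n+1)^{k-1}$ elements. So the probability that some $J_l$ contains a value bad for $l$ is at most $2Dk^2n^2(n+1)^{k-1}/N<1$. Fix sets for which this does not happen.

Let $u\in\prod_t(J_t\cup\{0\})$ and $j\in J_i$. We can replace $u_1,\dots,u_{i-1}$ by $0$, one at a time, without changing $p_u(x_{i,j})$. By (i), $p_u(x_{i,j})\ne a_i$ iff $u_i=j$. These $kn$ columns are pairwise different, so their positions are distinct. Hence $G_a[n]\in\mathcal K$, a contradiction. □

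*Claim 2: If $f$ is not isolated among the heads of a good marking of dimension $h$, then there is a good marking of dimension $h+1$.*

*Proof:* Take $q^1,q^2,\dots\in Q$ whose heads $g^j$ differ from $f$ and converge to $f$. We repeatedly pass to subsequences.

By compactness we may assume that the $q^j$ converge to some $q^0\in Q$, whose head is $f$. Applying Lemma 3.5 for each of the finitely many $u$, we may assume that for all $u$ and $y$, fewer than $2D$ indices $j$ satisfy $q^j_u(y)\ne q^0_u(y)$.

Choose $y_j$ with $g^j(y_j)\ne f(y_j)$. We may assume that $f(y_j)$ has a constant value $a_{h+1}$. Join distinct indices $j,l$ by an edge if $g^l(y_j)\ne f(y_j)$ or $g^j(y_l)\ne f(y_l)$. Any $t$ indices span at most $2Dt$ edges, so there is no infinite clique. By Ramsey's theorem we may assume that there are no edges.

Put $x_{h+1,j}=y_j$ for $j\in[N]$, and $p_{uj}=q^j_u$ for $0\le j\le N$. Conditions (i) and (ii) hold for $i\le h$ because each $q^j$ is in $Q$. They hold for $i=h+1$ by the choice of the subsequence. The head of $p$ is $f$. □

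For $0\le h<k$, machine $h$ searches by (C3) for the least good marking of dimension $h$. On input $f\restriction t$ it outputs the program from (C2) for the unique head extending $f\restriction t$.

Take the greatest $h<k$ with a good marking. By the claims, $f$ is isolated among the heads of every good marking of this dimension. So almost all programs output by machine $h$ compute $f$.

b.) Suppose that $a\in\{0,1\}^k$ and all $G_a[N]$ are in $\mathcal K$. Let $k$ machines be given. This time post $k$ has the highest priority. The construction has a parameter $e$. It maintains a string $g$ and sets $X_1,\dots,X_k$ of *open* positions.

*Construction:*

*Stage 0:* The string $g$ and all $X_j$ are empty.

*Stage $s+1$:*

1.) Post $i$, held by $M$, requires attention via $x\in X_i$ if $\varphi_{M(e,g\restriction x),s}(x)$ is defined and equals $g(x)$. If some post requires attention, the greatest such $i$ acts at the least such $x$. It flips $g(x)$, empties $X_1,\dots,X_i$, and removes all positions greater than $x$ from $X_{i+1},\dots,X_k$. Then we rotate.

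2.) For $j=k,k-1,\dots,1$, in this order, append $a_j$ to $g$ and put the new position into $X_j$.

*End of construction.*

Let $g_s$ be $g$ at the end of stage $s$.

*Claim 3: The limit $f=\lim g_s$ exists and is recursive, and none of the machines BC-infers $f$ from $e$.*

*Proof:* Let $i$ be the greatest post that acts infinitely often, with $i=0$ if there is none. Consider stages after the last action of any post above $i$. Call such a stage *clean* if post $i$ acts in it, or if $i=0$.

After step 1 of a clean stage, $X_1,\dots,X_i$ are empty. By the order in step 2, the string $g$ at that moment and the bits then appended for the posts $j>i$ lie to the left of all later actions. So all these bits are final, and those new positions stay open forever. There are infinitely many clean stages, so $f$ exists and is recursive.

Apply (R). Suppose $M$ stays at a post $j>i$. For each of the infinitely many $x$ that stay in $X_j$, the program $M(e,f\restriction x)$ does not output $f(x)$ at $x$. Otherwise post $j$ would require attention at all late stages.

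Suppose instead that $M$ holds post $i$ at infinitely many of its actions. Each such action in a clean stage permanently refutes a guess $M(e,f\restriction x)$, with a new $x$ each time. □

A *variant at stage $s$* is obtained from $g_s$ by flipping at most one position in each current $X_j$. The variants form a minor of some $G_a[N]$. They have length $ks$, and each variant at stage $s+1$ extends one at stage $s$.

Let $T$ consist of the $\sigma$ that are prefixes of a variant at stage $|\sigma|$. Then $T$ is a tree, recursive uniformly in $e$, with all levels in $\mathcal K$ and with $f\in[T]$. By the recursion theorem we may take $e$ to be a $\Delta_0$-index of $T$. Thus $k$ machines do not suffice. ∎

## 5 Probabilistic Learning from R.E. Approximations

An r.e. tree may reveal a new candidate long after the learner has made a prediction. The relevant pattern records the value of a position as a function of the set of posts that have rewritten it.

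**Definition 5.1** A *nest of depth $k$* is a function $v$ from the nonempty subsets of $[k]$ to $\{0,1\}$. For $A\subseteq[k]$, the pool $R_{v,A}[N]$ has rows $u=0,\dots,k$. For each $i\in A$ it has one *pivot column*
$$u\mapsto\begin{cases}1-v(\{i\})&\text{if }u<i,\\ v(A\cap[i,u])&\text{if }u\ge i.\end{cases}$$
For each $i\in A$ and each nonempty $J\subseteq[i-1]$, it also has $N$ copies of the *$(i,J)$-column*
$$u\mapsto v\bigl(J\cup(A\cap[i,u])\bigr).$$
The scheme $\mathcal K$ *admits* $v$ if $R_{v,A}[N]\in\mathcal K$ for all $A$ and $N$. Let $\mathrm{nest}(\mathcal K)$ be the supremum of the depths of admitted nests.

**Theorem 5.2** *For every scheme, $t^{re}_{EX}(\mathcal K)=t^{re}_{BC}(\mathcal K)=\mathrm{nest}(\mathcal K)+1$.*

**Proof:** It suffices to prove the upper bound for EX and the lower bound for BC.

a.) Suppose that no nest of depth $k\ge1$ is admitted. Fix $N$ such that for each nest $v$ of depth $k$, some $R_{v,A}[N]$ is not in $\mathcal K$. Let $T$ be the given r.e. tree, with $f\in[T]$.

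For a nest $v$ of depth at least $h$, we define *copies of $v$ of depth $h$ and width $W$ along $\tau\in T$*. Such a copy is a set of positions below $|\tau|$, labelled by nonempty subsets of $[h]$, with $\tau(y)=v(J)$ whenever $y$ has label $J$. A copy of depth $0$ is empty. A copy of depth $h\ge1$ is a union of $W$ *blocks*, each lying to the left of the next. A block has the form $Y\cup\{x\}\cup Z$ with $Y<x<Z$, where:

- $Y$ is a copy of depth $h-1$ and width $W$ along $\tau$;
- $x$ has label $\{h\}$;
- $Z$ is a copy of depth $h-1$ and width $W$ along some $\tau'\in T$ extending $(\tau\restriction x)(1-\tau(x))$, with $h$ added to every label.

By induction, every nonempty subset of $[h]$ occurs as a label in every block. The copies can be enumerated from an index of $T$. A copy *along $f$* is a copy along some prefix of $f$.

*Claim 1: Let $W\ge2^{2^h}W'$. If the positions of a copy of depth $h$ and width $W$ are colored with two colors, then it contains a copy of depth $h$ and width $W'$ in which the color depends only on the label.*

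*Proof:* By induction, thin out $Y$ and $Z$ in each block. Each block then defines a map from labels to colors. Keep $W'$ blocks that define the same map. □

*Claim 2: There is no copy of depth $k$ and width $N+1$.*

*Proof:* Suppose that $X_k$ is such a copy of $v$ along $\tau_k$. Choose $A$ with $R_{v,A}[N]\notin\mathcal K$. For $i=k,\dots,1$, consider the last block $Y\cup\{x\}\cup Z$ of $X_i$, with its string $\tau'$.

- If $i\in A$, put $x_i=x$ and $\tau_{i-1}=\tau'$. Let $X_{i-1}$ be $Z$ with $i$ removed from the labels.
- If $i\notin A$, put $\tau_{i-1}=\tau_i$ and $X_{i-1}=Y$.

If $y$ has label $J$ in $X_j$, then $\tau_u(y)=v(J\cup(A\cap[j+1,u]))$ for all $u\ge j$.

Let $i\in A$. All $x_j$ with $j\in A$ and $j<i$ lie in the last block of $X_{i-1}$. So the strings $\tau_u$ with $u<i$ are defined, and agree with $\tau_{i-1}$, at $x_i$ and on the first $N$ blocks of $X_{i-1}$. It follows that $u\mapsto\tau_u(x_i)$ is the pivot column of $i$. It also follows that each of those $N$ blocks supplies every $(i,J)$-column.

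The positions used for different $i$ are distinct. Cut all $\tau_u$ just after the largest position used. This shows that $R_{v,A}[N]$ is a minor of a level of $T$, a contradiction. □

Put $W_k=N+1$ and $W_h=2^{2^h}W_{h+1}$ for $h<k$. For a nest $v$ of depth $h$, a *full copy* is one of depth $h$ and width $W_h$. Call $v$ *recurrent* if it has full copies along $f$ to the right of every position. The nest of depth $0$ is recurrent, and by Claim 2 no nest of depth $k$ is. So for some $h<k$ there is a recurrent nest of depth $h$ but none of depth $h+1$. We describe a machine that succeeds when this holds for $h$.

For a set $S$ of nests of depth $h$, define a partial recursive predictor $\pi_S$. On input $\sigma$ it searches for a bit $b$, a string $\tau\in T$ extending $\sigma b$, and a full copy of some $v\in S$ along $\tau$ whose positions all exceed $|\sigma|$. It outputs the first $b$ found.

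The machine keeps a number $m$ and a set $S$, initially $0$ and $\emptyset$. At time $t$ it does the following, using $f\restriction t$ and $t$ steps of each search.

1.) It adds to $S$ each nest of depth $h$ for which it finds a full copy along $f$ with all positions at least $m$.

2.) If it finds $x$ with $m\le x<t$ and $\pi_S(f\restriction x)=1-f(x)$, it *resets* by putting $m=t$ and $S=\emptyset$.

3.) It outputs a canonical program that extends $f\restriction m$ by iterating $\pi_S$.

*Claim 3: There are only finitely many resets.*

*Proof:* Each reset provides a nest $v\in S$, a position $x\ge m$, and a full copy $Z>x$ of $v$ along an extension of $(f\restriction x)(1-f(x))$. Since $v\in S$, it also provides a full copy $Y$ of $v$ along $f$ with all positions at least $m$.

Color each $y\in Z$ by $f(y)$. By Claim 1, thin $Y$ and $Z$ to width $W_{h+1}$ so that the color in $Z$ depends only on the label. Extend $v$ to a nest $v'$ of depth $h+1$ by letting $v'(\{h+1\})=f(x)$ and letting $v'(J\cup\{h+1\})$ be the color of label $J$.

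Suppose there are infinitely many resets. Then $m$ tends to infinity, and one $v'$ arises infinitely often. Take $Y$ from one of the resets yielding $v'$, and take $x,Z$ from a sufficiently later one. Together they form a block for $v'$ along $f$. Such blocks exist arbitrarily far to the right, so $v'$ is recurrent. This contradicts the choice of $h$. □

After the last reset, $S$ stabilizes and contains a recurrent nest. For this $S$, the value $\pi_S(f\restriction x)$ is defined for all $x$, since $b=f(x)$ qualifies in the search. It equals $f(x)$ for all $x\ge m$, since otherwise there would be another reset. So the machine converges to a program for $f$. The machines for $h=0,\dots,k-1$ form the required team.

b.) Suppose that $\mathcal K$ admits a nest $v$ of depth $k$, and let $k$ machines be given. Run the construction of Theorem 4.4 b.) with $a_j=1-v(\{j\})$ and one addition. When post $i$ acts at $x$, give $x$ the label $\{i\}$ and add $i$ to the label of every labelled $y>x$. Then set $g(y)=v(J)$ for every labelled position $y$, where $J$ is its label.

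An action at $x$ still flips $g(x)$ and preserves $g\restriction x$. So Claim 3 of Theorem 4.4 holds with the same proof. Let $T$ be the set of prefixes of the strings $g_s$. Then $f\in[T]$, and by the recursion theorem we may take $e$ to be a $\Sigma_1$-index of $T$. It remains to show that each level is in $\mathcal K$.

By induction on the stages, open positions are unlabelled, and
$$\text{if } x\in X_j \text{ and } y>x \text{ has label } J,\text{ then } J\subseteq[j-1].\tag{$*$}$$

Fix $n$, and let $s_0$ be least with $|g_{s_0}|\ge n$. Level $n$ is $\{g_s\restriction n:s\ge s_0\}$. Only actions at positions below $n$ change $g\restriction n$ or its labels. After post $i$ acts at $x<n$ in a stage beyond $s_0$, all open positions below $n$ belong to higher posts and are smaller than $x$. So these actions occur with increasing posts and decreasing positions.

Let $A$ be the set of their posts, and let $x_i$ be the position used by $i\in A$. Let row $u$ be $g\restriction n$ after the actions of the posts in $A\cap[u]$. Rows $0,\dots,k$ make up level $n$.

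The column at $x_i$ is the pivot column of $i$. Next suppose that $y<n$ has label $J$ at the end of stage $s_0$, and that $i\in A$ is least with $x_i<y$. Then exactly the posts in $A\cap[i,k]$ rewrite $y$, and $J\subseteq[i-1]$ by $(*)$. So the column at $y$ is the $(i,J)$-column. All other columns are constant. Hence level $n$ is a minor of $R_{v,A}[n]$ and belongs to $\mathcal K$. ∎

## 6 The Classification

We now combine the results and evaluate them for particular schemes.

**Theorem 6.1** *For a scheme $\mathcal K$ the following are equivalent. In b.) and c.) one may use either kind of approximation, and in c.) either EX or BC.*

*a.) $\mathcal K$ is stable.*

*b.) Every function with a $\mathcal K$-approximation is recursive.*

*c.) $REC_{0,1}$ is learnable from $\mathcal K$-approximations with some probability $p>0$.*

*If $H_D\notin\mathcal K$, then $\mathrm{grid}(\mathcal K)\le\mathrm{cas}(\mathcal K)\le\mathrm{nest}(\mathcal K)<16^D$, and the maximal probabilities are as follows.*

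| | EX | BC |
|---|---|---|
| recursive approximations | $1/(\mathrm{cas}(\mathcal K)+1)$ | $1/(\mathrm{grid}(\mathcal K)+1)$ |
| r.e. approximations | $1/(\mathrm{nest}(\mathcal K)+1)$ | $1/(\mathrm{nest}(\mathcal K)+1)$ |

**Proof:** Proposition 3.4 covers unstable schemes. So let $H_D\notin\mathcal K$, and suppose that $\mathcal K$ admits a nest $v$ of depth $k\ge16^D$. By the usual bound for Ramsey numbers, there are $i_0<\dots<i_{2D}$ in $[k]$ and a bit $b$ with $v([i_s,i_t])=b$ for all $s<t$.

Let $i=i_s$ with $s$ odd. In $R_{v,[k]}[1]$, consider the pivot column of $i$ and the $(i+1,\{i\})$-column. Both have the entry $v([i,u])$ in the rows $u>i$. On the rows $u<i$ they are constant, with opposite values. Select the one whose value there is $1-b$. On the rows $i_0,i_2,\dots,i_{2D}$, the selected columns form $H_D$, a contradiction. Thus $\mathrm{nest}(\mathcal K)<16^D$.

The tree in Theorem 4.2 b.) has all its levels in $\mathcal K$, and a $\Delta_0$-index effectively yields a $\Sigma_1$-index. So that lower bound also applies to $t^{re}_{EX}$, which gives $\mathrm{cas}(\mathcal K)\le\mathrm{nest}(\mathcal K)$. From $t_{BC}\le t_{EX}$ we get $\mathrm{grid}(\mathcal K)\le\mathrm{cas}(\mathcal K)$.

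The table now follows from Theorems 4.2, 4.4, 5.2 and Proposition 2.1. Finally, the upper bounds produce a program for $f$ without assuming that $f$ is recursive. This proves b.). ∎

**Corollary 6.2**

*a.) For a scheme of arity $n$, the four maximal probabilities can be computed from the finite list of its pools with $n$ columns.*

*b.) Every stable scheme is contained in a scheme of finite arity with the same four probabilities.*

**Proof:** a.) The list decides membership in $\mathcal K$, and $\mathcal K$ is stable iff $H_n\notin\mathcal K$. For each of the three patterns, any restriction to at most $n$ columns already occurs when $N=n$. So admission can be tested at $N=n$. In the stable case only the finitely many patterns of size below $16^n$ need to be tested.

b.) Stability and the upper bounds on the three ranks are witnessed by finitely many pools outside $\mathcal K$. Let $n$ bound their numbers of columns. Take the scheme of all pools whose restrictions to at most $n$ columns are in $\mathcal K$. It contains $\mathcal K$ and omits all the witnesses. ∎

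**Corollary 6.3** *The maximal probabilities for the following schemes are as shown.*

| Scheme | recursive, EX | recursive, BC | r.e., EX or BC |
|---|---|---|---|
| $(m,n)$-computation, $m\le n/2$ | $0$ | $0$ | $0$ |
| $(n-d,n)$-computation, $2d<n$ | $1/(d+1)$ | $1/(d+1)$ | $1/(2d+1)$ |
| any two rows at distance $\le d$ | $1/(d+1)$ | $1/(\lfloor d/2\rfloor+1)$ | $1/(d+1)$ |
| at most $m$ rows | $1/m$ | $1$ | $1/m$ |
| $(m,n)$-verboseness, $m\le n$ | $1/m$ | $1$ | $1/m$ |
| $(m,n)$-verboseness, $m>n$ | $0$ | $0$ | $0$ |
| affine dimension $\le d$ over $GF(2)$ | $1/(d+1)$ | $1$ | $1/(d+1)$ |

*For $n$-cardinality all four probabilities are positive, and the one for BC-learning from recursive approximations is $1/n$.*

**Proof:** The pool $H_n$ has $n+1$ rows and radius $\lceil n/2\rceil$. This gives the two zero rows. The other schemes in the table are stable, since $H_D$ has diameter and affine dimension $D$.

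In the second and third rows, distances are bounded by $2d$ and $d$, respectively. So all repeated columns of an admitted cascade or nest are constant. Up to constant columns, a cascade of height $k$ then gives the cube $\{0,1\}^k$, which has radius and diameter $k$. For a nest, $R_{v,[k]}[N]$ then has diameter $k$. Conversely, the constant nest gives only minors of $H_k$. For $N\ge2$, a grid of dimension $k$ has radius $k$ and diameter $2k$. These facts give both rows.

Next, $R_{v,[k]}[N]$ has $k+1$ affinely independent rows, as its pivot columns show. A grid of dimension $1$ has $N+1$ such rows. Conversely, the cascade with $c_i(u)=1$ iff $u=0^{i-1}1$ has only $k+1$ distinct rows, because a row depends only on the place of the first $1$ in $u$. This gives the fourth and seventh rows. The fifth scheme equals the fourth, since any $m+1$ distinct rows are separated by at most $m$ columns.

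The $n$-cardinality scheme omits $H_n$. A grid of dimension $n$ contains the cube $\{0,1\}^n$. In a grid of dimension $n-1$, the number of ones on any set of columns is a sum of $n-1$ terms, each varying by at most one. So it takes at most $n$ values, and the grid rank is $n-1$. ∎

For $\{0,1\}$-valued functions, the table contains the results of [3] on frequency computations, bounded variation, and bounded width. Learning from verboseness operators was suggested there as a further topic.

## 7 The Relative Power of Schemes for BC-Learning

In this section we compare schemes on arbitrary classes of functions. Let $\mathcal K BC$ be the collection of all $S\subseteq REC_{0,1}$ such that one machine BC-infers each $f\in S$ from each of its recursive $\mathcal K$-approximations. The criterion for EX in [3, Theorem 3.4] compares all finite pools. For BC only the infinite classes matter.

**Theorem 7.1** *Let $\mathcal K$ and $\mathcal L$ be schemes, with $\mathcal K$ decidable. Then $\mathcal K BC\subseteq\mathcal L BC$ iff every infinite closed set that fits $\mathcal L$ also fits $\mathcal K$.*

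**Proof:** $(\Leftarrow)$: Let $M$ witness $S\in\mathcal K BC$. Let $e$ be a recursive $\mathcal L$-approximation of $f\in S$, with set of branches $P$. Define $\pi(\sigma)$ by running two searches in parallel.

The first search answers $b$ on finding that $\sigma(1-b)$ has no extension in $P$. The second answers $\varphi_{M(e,\sigma)}(|\sigma|)$, but only after confirming that $\{g\restriction|\sigma|:g\in P\}\in\mathcal K$. This condition is r.e. by (C2), since $\mathcal K$ is decidable and closed under deleting rows.

On prefixes of $f$ the first search is never wrong. If $P$ fits $\mathcal K$, then the second search almost always halts with the right answer. Otherwise $P$ is finite, so on long prefixes of $f$ the first search halts and the second does not. Thus $\pi(f\restriction x)=f(x)$ for almost all $x$. A machine BC-infers $f$ by outputting the program that extends its input by iterating $\pi$.

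$(\Rightarrow)$: Let $P$ be an infinite closed set that fits $\mathcal L$ but not $\mathcal K$. Choose $m$ with $V=\{g\restriction m:g\in P\}\notin\mathcal K$. Let $q$ be a limit point of $P$, and let $w_0=q\restriction m$. For each $w\in V$ choose $q_w\in P$ extending $w$. Choose $p_0,p_1,\dots\in P$ whose first differences from $q$ are at positions $m\le x_0<x_1<\cdots$.

By Ramsey's theorem we may assume that there are bits $a,b_w,c$ with $q(x_j)=a$ and $q_w(x_j)=b_w$ for all $j$, and $p_j(x_l)=c$ for all $j<l$. Hence the following set fits $\mathcal L$:
$$P^*=\{w_0a^\omega\}\cup\{wb_w^\omega:w\in V\}\cup\{w_0a^y(1-a)c^\omega:y\in\omega\}.$$

Let $M_0,M_1,\dots$ list the primitive recursive machines, which suffice by slow simulation. For each $z$ we build a function $f_z$ and a tree. A $\Delta_0$-index $e$ of the tree is obtained from $z$ by the recursion theorem with parameters. The use of the counter $r$ below is taken from [3, Theorem 3.4].

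*Construction:*

*Stage 0:* Let $\tau=0^z1$, $r=0$, and $L=\emptyset$.

*Stage $s+1$:* Perform the first applicable step, if there is one.

(1) There are $j<r$ with $j\notin L$, $w\in V$, and $n$ with $|\tau w|\le n\le s$, such that $\varphi_{j,s}(\sigma)=0$ for all extensions $\sigma$ of $\tau w$ of length $n$. Then replace $\tau$ by $\tau wb_w^s$ and put $j$ into $L$.

(2) There is $y\le s$ such that $\varphi_{M_z(e,\sigma),s}(|\sigma|)=a$ for $\sigma=\tau w_0a^y$. Then replace $\tau$ by $\sigma(1-a)c^s$ and increase $r$ by one.

*End of construction.*

Let $f_z=\lim\tau$ if $\tau$ changes infinitely often. Otherwise let $f_z=\tau w_0a^\omega$ for the final $\tau$. Level $s$ of the tree consists of the prefixes of length $s$ of the members of $\tau P^*$, with $\tau$ taken at the end of stage $s$. A value of $\tau$ chosen at stage $s+1$ is longer than $s$ and is a prefix of a member of the previous $\tau P^*$. So these levels form a tree, and $e$ is a recursive $\mathcal L$-approximation of $f_z$.

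Step (1) is performed at most once for each $j<r$. So if $\tau$ changes infinitely often, step (2) refutes infinitely many guesses of $M_z$. Otherwise all guesses of $M_z$ on the strings $\tau w_0a^y$ are wrong. Hence $S=\{f_z:z\in\omega\}\notin\mathcal L BC$.

To learn $f\in S$ from a recursive $\mathcal K$-approximation $j$, read off $z$ and simulate the construction. While $r\le j$, conjecture that the data continue with $a^\omega$. If $r\le j$ forever, then $\tau$ changes finitely often, and these conjectures are eventually correct.

Once $r>j$, output a program for $\lim\tau$. To see that it is correct, suppose that $\tau$ has a final value. The index $j$ never enters $L$, because $f$ is a branch of the tree decided by $\varphi_j$. Since $V\notin\mathcal K$, some $\tau w$ with $w\in V$ lies on no branch of that tree. By König's lemma, step (1) eventually applies, a contradiction. Thus $S\in\mathcal K BC$. ∎

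## 8 Conclusion and Future Work

For every approximation scheme, the best probability of learning $REC_{0,1}$ is determined by the half-graphs, grids, cascades, and nests that the scheme permits. Among stable schemes, BC improves on EX exactly when the approximations are recursive and the cascade rank exceeds the grid rank.

Three questions remain open. First, the cascade and nest ranks of the $n$-cardinality scheme are computable by Corollary 6.2, but we have no closed form for them. Second, trees of bounded rank, treated in [3], are not described by a scheme, since their definition depends on the order of the arguments and on dead ends. It would be interesting to extend the classification to such conditions. Third, our patterns are for $\{0,1\}$-valued functions, and functions with unbounded range may need further ones.
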